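# Feedback Stabilization of Polynomial Systems: Exact Data Informativity Conditions for Time-varying Feedback and Bounded Model Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study concerns global stabilization of input-affine polynomial systems from noisy data. A recent theorem of Huang, Camlibel, Carloni and van Waarde proposes a sufficient condition that uses one Lyapunov function and one static controller for all systems compatible with the data. We show that this condition does not exclude finite escape time, and we correct it. We then dispense with both the common Lyapunov function and the common static controller. Assuming that the set of compatible systems is bounded, we prove that one continuous, memoryless, time-varying feedback stabilizes this set if and only if each of its members has a relative neighborhood that can be stabilized. This determines the exact noise threshold for such feedback. We also derive sum-of-squares programs that yield a stabilizer whenever every compatible system has a model-based certificate that tolerates small parameter errors. In an example, the admissible noise bound exceeds that of every continuous static feedback by an arbitrarily large factor.

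**Index Terms.** Data informativity, polynomial systems, simultaneous stabilization, sum of squares, time-varying feedback.

## I. Introduction

Global stabilization of a nonlinear system is difficult even with an exact model. With noisy data there is a second difficulty: the data leave a whole set of models possible, and one controller has to work for all of them. This study shows that, for bounded sets and time-varying feedback, the second difficulty can be resolved one small neighborhood at a time.

For known polynomial systems, Prajna, Papachristodoulou and Wu [2] made the joint search for a controller and a Lyapunov function convex by means of sum-of-squares (SOS) programming; see [3] for recent work on rational controllers. Their global guarantee needs a constant Lyapunov matrix. Huang, Camlibel, Carloni and van Waarde [1, Thm. 1] proposed conditions that allow a state-dependent matrix and a Lyapunov function that is not radially unbounded.

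For unknown polynomial systems, [1, Thm. 2] imposes these conditions on all systems compatible with the data, within the informativity framework of [4]. Other designs use Lyapunov functions [5]–[7] or density functions [8], [9]. All of them seek a static controller and a certificate shared by the compatible systems, and they give sufficient conditions for stabilization. Supervisory and adaptive controllers [10], [11] need no shared certificate, but they store and process online measurements.

The closest work on memoryless feedback concerns simultaneous stabilization. Ho-Mock-Qai and Dayawansa [12] obtained nonasymptotic stability of countable families with static feedback. With time-varying feedback, [13] treats finite families of stabilizable linear systems, and [14] gives sufficient conditions for finite families of nonlinear systems. From these works we borrow the idea of assigning nested, shrinking regions to the individual stabilizers in turn. Moving regions also appear in [15], and time-varying feedback is used in [16] to join a local controller to a global one. Our construction lets the regions move at different speeds at different distances from the origin, and passes the state from one speed to the next. As a result, it needs no condition relating the individual stabilizers, and its estimates are uniform in the initial time.

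Our contributions are as follows.

1. We exhibit a system that satisfies the hypotheses of [1, Thm. 1], and those of [1, Thm. 2] with noise-free data, but that no controller stabilizes globally. Theorem 1 corrects the hypotheses.
2. For a bounded set of compatible systems, Theorem 2 gives necessary and sufficient conditions for stabilization by continuous, memoryless, time-varying feedback. Corollary 1 gives the resulting noise threshold. Under extra assumptions at the origin and at infinity, the condition is simply that each compatible system is stabilizable (Corollary 2).
3. In the same setting, Theorem 3 gives a sufficient SOS test. It succeeds whenever each compatible system has a certificate, of the form specified there, that tolerates small parameter errors.

Section II treats the model-based problem and Section III the data-driven one. Section IV contains two examples, and Section V concludes.

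*Notation:* The Euclidean norm is $\|\cdot\|$. We write $\mathrm{SOS}^q[x]$ for the $q\times q$ polynomial matrices of the form $Q^\top(x)Q(x)$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones. For $\alpha\in\mathcal K_\infty$ and $a\in\mathbb Z$, $\alpha^a$ is the $a$-th iterate of $\alpha$. An *annulus* is a set $\{x\in\mathbb R^n\mid r\le\|x\|\le R\}$ with $0<r<R<\infty$.

## II. A corrected model-based stabilization approach

As in [1], we study the system

$$\dot x=f_v(x,u):=\begin{bmatrix}A_1\\A_2\end{bmatrix}F(x)+\begin{bmatrix}0\\B_2\end{bmatrix}G(x)u. \tag{1}$$

Here $x=(x_1,x_2)\in\mathbb R^{n_1}\times\mathbb R^{n_2}=\mathbb R^n$, $u\in\mathbb R^m$, and $F$ and $G$ are polynomial with $F(0)=0$. We allow $n_1=0$, and we identify the system with its constant parameter $v=(A_1,A_2,B_2)$.

**Definition 1.** A *feedback* is a continuous map $K:[0,\infty)\times\mathbb R^n\to\mathbb R^m$ with $\|K(t,x)\|\le\kappa(\|x\|)$ for some $\kappa\in\mathcal K_\infty$. It is *static* if it does not depend on $t$. It *stabilizes* a set $S$ of systems if there is a $\beta\in\mathcal{KL}$ such that, for every $v\in S$, every solution of

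$$\dot x=f_v(x,K(t,x)) \tag{2}$$

satisfies $\|x(t)\|\le\beta(\|x(s)\|,t-s)$ for $t\ge s\ge0$. A set, or a single system, is *stabilizable* if some feedback stabilizes it.

### A. Previous work

Let $Z\in\mathbb R^p[x]$ vanish exactly at $x=0$, and let $F=HZ$ with $H$ polynomial. For a symmetric $P\in\mathbb R^{p\times p}[x_1]$ and $L\in\mathbb R^{m\times p}[x]$, the papers [1], [2] use

$$V=Z^\top P^{-1}Z,\qquad K=LP^{-1}Z. \tag{3}$$

Define

$$E_v:=\frac{\partial Z}{\partial x}\begin{bmatrix}A_1HP\\A_2HP+B_2GL\end{bmatrix},\qquad M_v:=-E_v-E_v^\top+\sum_{i=1}^{n_1}\frac{\partial P}{\partial x_{1,i}}(A_1F)_i .$$

The matrix $M_v$ is linear in $v$ for fixed $(P,L)$, and linear in $(P,L)$ for fixed $v$. Along (2) we have $\dot V=-Z^\top P^{-1}M_vP^{-1}Z$.

According to [1, Thm. 1], the controller (3) is globally stabilizing if there are constants $\epsilon_1,c,r>0$ and polynomials $\epsilon_2,\epsilon_3$ such that

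- **(a)** $\epsilon_2(x)>0$ for $x\ne0$, and $\epsilon_3(x)>0$ for all $x$;
- **(b)** $\omega:=\epsilon_2\epsilon_3^{-1}Z^\top Z\ge c$ for $\|x\|\ge r$;
- **(c)** $P-\epsilon_1I\in\mathrm{SOS}^p[x_1]$;
- **(d)** $\begin{bmatrix}M_v&\epsilon_2P\\ \epsilon_2P&\epsilon_2\epsilon_3I\end{bmatrix}\in\mathrm{SOS}^{2p}[x]$.

By a Schur complement, (a) and (d) give

$$M_v(x)\ge\epsilon_2(x)\epsilon_3^{-1}(x)P^2(x_1)\quad\text{for all }x, \tag{4}$$

so that $\dot V\le-\omega$. The proof of [1, Lem. 1] then integrates this inequality over arbitrarily long times. However, solutions need not exist that long.

**Example 1.** Write $x_1=(\zeta_1,\zeta_2)$, $x_2=\zeta_3$ and $q=1+\zeta_1^2$. Consider

$$\dot\zeta_1=\zeta_1q^2(\zeta_2-1),\qquad\dot\zeta_2=-\zeta_1^2-\zeta_2,\qquad\dot\zeta_3=u.$$

This is (1) with $A_1=I$, $A_2=0$, $B_2=G=1$, $Z=x$ and

$$H=\begin{bmatrix}\zeta_1^2\zeta_2q-q^2&\zeta_1q&0\\-\zeta_1&-1&0\end{bmatrix}.$$

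Take $P=\operatorname{diag}(q,1,1)$, $L=\begin{bmatrix}0&0&-1\end{bmatrix}$, $\epsilon_1=\epsilon_2=1$ and $\epsilon_3=2$. Conditions (a)–(c) hold. Substitution gives $M_v=2P^2$, so the matrix in (d) equals

$$\begin{bmatrix}P&I\end{bmatrix}^\top\begin{bmatrix}P&I\end{bmatrix}+\operatorname{diag}(P^2,I),$$

which is SOS.

On the region $\zeta_1\ge1$, $\zeta_2\ge2$ we have $\dot\zeta_1\ge\zeta_1^5$. Since $q^2\ge\zeta_1^2(\zeta_1^2+2)$, we also have

$$\frac{d}{dt}(\zeta_2-\zeta_1^{-2})\ge(2\zeta_2-3)\zeta_1^2+3\zeta_2-4>0.$$

The solution from $(\zeta_1,\zeta_2)=(1,3)$ therefore stays in this region and escapes to infinity by time $1/4$, whatever the input.

The same system contradicts [1, Thm. 2]. Take the noise bound zero and the samples $(x,u)=((1,0,0),0)$, $((0,1,0),0)$ and $(0,1)$, which meet the rank assumption of [1]. Up to a permutation, the matrix in that theorem is then block diagonal. One block is $2y^\top P^2y$ times a constant positive definite matrix. The other is $\begin{bmatrix}2y^\top P^2y&y^\top P\\Py&I\end{bmatrix}$. Both are SOS.

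### B. A new condition

We first record a standard way of verifying Definition 1.

**Lemma 1.** Let $\varphi(R,\tau)$ be the supremum of $\|x(t)\|$ over all solutions of (2) with $v\in S$, $s\geq 0$, $\|x(s)\|\le R$ and $t\ge s+\tau$. Suppose that $\varphi$ is finite, that $\varphi(R,0)\to0$ as $R\to0$, and that $\varphi(R,\tau)\to0$ as $\tau\to\infty$ for each $R$. Then $K$ stabilizes $S$.

*Proof.* The function $\varphi$ is nondecreasing in $R$ and nonincreasing in $\tau$. Hence

$$\beta(R,\tau):=Re^{-\tau}+\int_1^2\!\!\int_0^1\varphi(aR,\max\{\tau-b,0\})\,db\,da$$

belongs to $\mathcal{KL}$ and satisfies $\beta\ge\varphi$. ∎

We replace (b) by the following condition on a set $S$ of systems.

- **(b′)** There are $r>0$ and a continuously differentiable $W:\mathbb R^{n_1}\to[0,\infty)$ such that $V+W$ is radially unbounded and $\frac{\partial W}{\partial x_1}A_1F\le\omega$ for all $\|x\|\ge r$ and $v\in S$.

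**Theorem 1.** Suppose that (a), (b′) and (c) hold, and that (4) holds for all $v\in S$. Then the controller (3) stabilizes $S$.

*Proof.* Fix $R\ge r$. Let $C$ be the compact set on which $V+W$ is at most its maximum over $\|x\|\le R$. Since $\dot V\le-\omega$, the function $V+W$ does not increase while $\|x\|\ge R$. Solutions starting in $\|x\|\le R$ thus remain in $C$.

Let $\varepsilon>0$. Choose $\mu>0$ such that $V\ge\mu$ at all points of $C$ with $\|x\|\ge\varepsilon$. Choose $\delta\in(0,R]$ such that $V<\mu$ for $\|x\|\le\delta$. Once one of these solutions satisfies $\|x\|\le\delta$, it satisfies $\|x\|<\varepsilon$ forever. This happens within the time

$$\max_CV\,\big/\min\{\omega(x)\mid x\in C,\ \|x\|\ge\delta\}.$$

These bounds do not depend on $v$ or on the initial time, so Lemma 1 applies. ∎

**Remark 1.** Let $Z$ be radially unbounded. Since $\|Z\|^2\le\|P(x_1)\|V$, the function $V+W$ is radially unbounded as soon as $x_1$ is bounded on its sublevel sets. This gives two ways to impose (b′) without losing convexity.

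1. Let $x_1$ form the first $n_1$ entries of $Z$, and require the leading $n_1\times n_1$ block $P_{11}$ of $P$ to be constant. Then $V\ge x_1^\top P_{11}^{-1}x_1$, and $W=0$ works.
2. Take $W=c\log(1+\|x_1\|^2)$ with $c>0$. Then (b′) is an inequality that does not involve $P$ or $L$, and $V$ need not be radially unbounded.

## III. Data-driven stabilization

Theorem 1 uses one pair $(P,L)$ for the whole set $S$. We now show that it is enough to treat small pieces of the set separately.

### A. Problem formulation

We are given samples $x(t_k)$, $u(t_k)$ and $\dot x(t_k)$, $k=0,\dots,T-1$, of an unknown system of the form (1). The derivative samples contain additive noise of total energy at most $\Phi_{11}$. Let $\mathcal V$ be the affine space of parameters that agree with the entries known in advance, if any. Neighborhoods and interiors are taken in $\mathcal V$. The set of compatible systems is

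$$\Sigma:=\{v\in\mathcal V\mid e(v)\le\Phi_{11}\},\qquad e(v):=\sum_{k=0}^{T-1}\|\dot x(t_k)-f_v(x(t_k),u(t_k))\|^2 .$$

**Assumption 1.** The set $\Sigma$ is bounded, and hence compact.

This follows from the rank assumption [1, Assumption 2].

**Definition 2.** The data are *informative for stabilization* if $\Sigma$ is stabilizable in the sense of Definition 1.

Unlike [1, Def. 1], this definition allows time-varying feedback and asks for no common Lyapunov function. It holds whenever a static feedback makes the origin of each system in $\Sigma$ globally asymptotically stable. Indeed, each such closed loop has a smooth, radially unbounded, strict Lyapunov function [17]. On any annulus, its strict decrease persists for nearby parameters. A finite subcover of $\Sigma$ then gives the hypotheses of Lemma 1.

### B. A data-driven approach

We need to express that a feedback works within a given range of distances from the origin. Call $\alpha\in\mathcal K_\infty$ a *gauge* if $\alpha(r)\ge2r$ for all $r$.

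**Definition 3.** Let $\alpha$ be a gauge. A feedback $K$ is *$\alpha$-effective for $S$ on an annulus $\mathcal A$* if there is a $\tau>0$ such that every solution $x:[s,t]\to\mathcal A$ of (2) with $v\in S$ satisfies

$$t-s<\tau\quad\text{and}\quad\|x(t)\|<\alpha(\|x(s)\|). \tag{5}$$

The set $S$ is *stabilizable near the origin* if there are $K$, $\alpha$ and $r>0$ such that $K$ is $\alpha$-effective for $S$ on every annulus in $\{\|x\|\le r\}$. It is *stabilizable near infinity* if the same holds with $\{\|x\|\ge r\}$.

Effectiveness is preserved when $\alpha$ is increased, or when $S$ or $\mathcal A$ is made smaller. If $K$ stabilizes $S$ with the bound $\beta$, then it is $\alpha$-effective for $S$ on every annulus, with $\alpha(r)=\beta(r,0)+2r$.

Given a gauge $\alpha$ and an integer $N\ge1$, put

$$\nu:=5N+3,\qquad\Delta:=2\nu+1,\qquad r_a:=\alpha^a(1)\quad(a\in\mathbb Z).$$

Let $h:(0,\infty)\to\mathbb R$ be a smooth increasing bijection with $h(r_a)=a$. For $j\in\mathbb Z$, define the annulus

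$$\mathcal A_j:=\{x\mid r_{2j\Delta}\le\|x\|\le r_{(2j+3)\Delta}\}.$$

The next lemma is the main tool. It combines $N$ feedbacks without knowing which one is correct, even when the correct one changes with $j$.

**Lemma 2.** Let $K_1,\dots,K_N$ be feedbacks. Suppose that, for every $j\in\mathbb Z$, we have $S=\bigcup_{i=1}^NS_{j,i}$, where $K_i$ is $\alpha$-effective for $S_{j,i}$ on $\mathcal A_j$. Then there are smooth functions $\lambda_i:\mathbb R^2\to[0,1]$ with sum one such that

$$K(t,x):=\sum_{i=1}^N\lambda_i\big(t,h(\|x\|)\big)K_i(t,x),\qquad K(t,0):=0, \tag{6}$$

is a feedback that stabilizes $S$.

*Proof.* Let $\tau_j$ be a time for which (5) holds for every $i$, both on $\mathcal A_{j-1}$ for $S_{j-1,i}$ and on $\mathcal A_j$ for $S_{j,i}$. Put $d_j:=\Delta(\tau_j+\tau_{j+1})$. Choose two smooth partitions of unity on $\mathbb R$:

- $\psi_1,\dots,\psi_N$ are $5N$-periodic, and $\psi_i=1$ on $[5i,5i+4]$;
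- $\chi_l$, $l\in\mathbb Z$, vanishes outside $(l\Delta,(l+1)\Delta+1)$.

Define

$$\lambda_i(t,z):=\sum_{j\in\mathbb Z}\Big[\chi_{2j}(z)\,\psi_i(z+t/\tau_j)+\chi_{2j+1}(z)\,\psi_i(t/d_j)\Big]. \tag{7}$$

The even terms assign the feedbacks to shells that move inward. The odd terms cycle slowly through the feedbacks, and will pass the state from one moving pattern to the next. The map (6) is a convex combination of the $K_i$ with weights that are continuous for $x\neq0$. It is therefore a feedback.

Fix $v\in S$ and a maximal solution $x$ of (2). Put $\rho(t):=h(\|x(t)\|)$, with $h(0):=-\infty$. All statements below concern times at which $x$ exists. Fix $j$, choose $i$ with $v\in S_{j,i}$, and let $\tau\in\{\tau_j,\tau_{j+1}\}$.

*Step 1: a fixed shell.* Let $a$ be an integer with $[a,a+3]\subseteq[2j\Delta,(2j+3)\Delta]$. Suppose that $\lambda_i=1$ on $[s,s']\times[a,a+3]$. We claim:

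- **(A)** If $b\in\{a,a+1,a+2\}$ and $\rho(s)\le b$, then $\rho<b+1$ on $[s,s']$.
- **(B)** If $\rho(s)\le a+2$ and $s'-s\ge\tau$, then $\rho(s')<a+1$.

If (A) failed, then on some subinterval $\rho$ would go from $b$ to $b+1$ inside $[b,b+1]$. There the input equals $K_i$, and $\|x\|$ grows from $r_b$ to $\alpha(r_b)$. This contradicts (5).

For (B), statement (A) gives $\rho<a+3$ on $[s,s']$. By (5), $\rho$ cannot stay in $[a,a+3]$ throughout. So $\rho<a$ at some time, and we apply (A) with $b=a$ from that time on.

*Step 2: moving shells.* Let $q_-,q_+\in[2j\Delta,(2j+3)\Delta]$ be integers with $q_+-q_-\ge\nu$. Let $J$ be a time interval starting at $s$. Suppose that, on $J\times[q_-,q_+]$,

$$\psi_i(z+t/\tau)=1\quad\text{implies}\quad\lambda_i(t,z)=1. \tag{8}$$

We claim that if $\rho(s)\le q_+-\nu$, then for $t\in J$

$$\rho(t)<q_+,\qquad\text{and}\qquad\rho(t)<q_-+\nu\ \text{ if }\ t\ge s+(q_+-q_-)\tau. \tag{9}$$

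Note first that $\psi_i(z+t/\tau)=1$ on $[k\tau,(k+1)\tau]\times[a,a+3]$ whenever $a$ and $k$ are integers with $a+k\equiv5i\pmod{5N}$.

Suppose that $\rho(t')\le q$ for some $t'\in J$ and some integer $q\in[q_-+1,q_+-\nu+1]$. Put $k=\lfloor t'/\tau\rfloor$, and choose an integer $a\in[q,q+5N-1]$ with $a+k\equiv5i\pmod{5N}$. Then $q_-<a\le q_+-3$. By (A), $\rho<a+1$ on $[t',(k+1)\tau]$.

Now apply (A) and (B) successively to the rectangles

$$[(k+l)\tau,(k+l+1)\tau]\times[a-l,a-l+3],\qquad l=1,\dots,a-q_-,$$

stopping if $J$ ends. The $l$-th time interval begins with $\rho\le a-l+2$, has $\rho<a-l+3$ throughout, and ends with $\rho<a-l+1$. Consequently, $\rho<q+\nu-1$ up to a time $t''$ at which $\rho(t'')<q_-+1$. Moreover, $\tau\le t''-t'\le(q_+-q_-)\tau$.

Using this once with $t'=s$ and $q=q_+-\nu+1$, and then repeatedly with $q=q_-+1$, proves (9).

*Step 3: confinement.* Put

$$\ell_j:=(2j+1)\Delta-\nu=2j\Delta+1+\nu.$$

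On $[2j\Delta+1,(2j+1)\Delta]$ we have $\chi_{2j}=1$, so (8) holds there at all times with $\tau=\tau_j$. Since $j$ was arbitrary, Step 2 gives the following for every $j$.

- **(C)** If $\rho(s)\le\ell_j$, then $\rho(t)<(2j+1)\Delta$ for all $t\ge s$, and $\rho(t)\le\ell_j$ for all $t\ge s+\Delta\tau_j$.

In particular, $x$ is bounded and exists for all future times.

*Step 4: descent.* We claim:

- **(D)** If $\rho(s)\le\ell_{j+1}$, then $\rho(t)\le\ell_j$ for some $t\in[s,s+\nu d_j]$.

By periodicity of $\psi_i$, there is an $s_1$ with $0\le s_1-s-\Delta\tau_{j+1}\le5Nd_j$ such that $\psi_i(t/d_j)=1$ on $J:=[s_1,s_1+2d_j]$. By (C) for $j+1$, we have $\rho(s_1)\le\ell_{j+1}$.

On $[(2j+1)\Delta+1,(2j+3)\Delta]$ only $\chi_{2j+1}$ and $\chi_{2j+2}$ are nonzero. Hence (8) holds there during $J$, with $\tau=\tau_{j+1}$. At $s_2:=s_1+2\Delta\tau_{j+1}$, Step 2 gives

$$\rho(s_2)<(2j+1)\Delta+1+\nu=(2j+2)\Delta-\nu .$$

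On $[2j\Delta+1,(2j+2)\Delta]$ only $\chi_{2j}$ and $\chi_{2j+1}$ are nonzero. Hence (8) holds there during $J$, with $\tau=\tau_j$. Step 2, started at $s_2$, gives $\rho<\ell_j$ at the time

$$s_2+2\Delta\tau_j=s_1+2d_j\le s+\nu d_j .$$

This proves (D).

Finally, let $l\le j$ and $\|x(s)\|\le r_{\ell_j}$. By (C) and (D),

$$\|x(t)\|<r_{(2l+1)\Delta}\quad\text{for all }t\ge s+\nu\sum_{k=l}^{j-1}d_k . \tag{10}$$

These bounds are independent of $v$ and $s$. Since $r_a\to0$ as $a\to-\infty$ and $r_a\to\infty$ as $a\to\infty$, Lemma 1 completes the proof. ∎

The next lemma shows that, on a single annulus, tolerance to small parameter errors can always be achieved. It is essential that the gauge does not depend on the annulus.

**Lemma 3.** Let $v_0\in\mathcal V$ be stabilizable. Then there is a gauge $\alpha$ with the following property. For every annulus $\mathcal A$, some feedback is $\alpha$-effective on $\mathcal A$ for some neighborhood of $v_0$.

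*Proof.* Let $K$ stabilize $v_0$, with $\beta$ and $\kappa$ as in Definition 1. Put $g:=\beta(\cdot,0)$, so that $g(z)\ge z$, and let $\alpha(z):=g(g(z))+2z$.

Let $\mathcal A=\{r\le\|x\|\le R\}$. Choose $\tau,\eta>0$ such that

$$\beta(R,\tau)+\eta<r,\qquad g(g(z)+2\eta)+\eta<\alpha(z)\quad\text{for }z\in[r,R]. \tag{11}$$

Let $C>0$ bound $\|f_v(x,u)\|$ for $x\in\mathcal A$, $\|u\|\le\kappa(R)$ and $v$ in a bounded neighborhood of $v_0$.

There is a smaller neighborhood $U$ such that all solutions $x:[s,t]\to\mathcal A$ of (2) with $v\in U$ and $[s,t]\subseteq[0,\tau]$ satisfy

$$\|x(t)\|\le\beta(\|x(s)\|,t-s)+\eta. \tag{12}$$

Otherwise, there would be solutions violating (12) for parameters tending to $v_0$. They are $C$-Lipschitz. By the Arzelà–Ascoli theorem, a subsequence would converge, together with its end times, to a solution for $v_0$ that violates the bound $\beta$.

Put $\delta=\eta/C$. Let $\theta$ be the $(\tau+\delta)$-periodic function that equals $t$ on $[0,\tau]$ and decreases linearly to $0$ on $[\tau,\tau+\delta]$. Consider the feedback $K(\theta(t),x)$ and a corresponding solution $x:[s,t]\to\mathcal A$ with $v\in U$.

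By (11) and (12), the interval $[s,t]$ contains no complete interval of increase of $\theta$. Thus $t-s<2\tau+\delta$. Moreover, $[s,t]$ consists of at most two pieces on which $\theta$ increases and at most one on which it decreases. On the former, (12) applies after a time shift. On the latter, $x$ moves by at most $C\delta=\eta$. Therefore

$$\|x(t)\|\le g\big(g(\|x(s)\|)+2\eta\big)+\eta<\alpha(\|x(s)\|).\qquad∎$$

We can now state the main result.

**Theorem 2.** Under Assumption 1, the following statements are equivalent.

- **(i)** The data are informative for stabilization in the sense of Definition 2.
- **(ii)** Every $v\in\Sigma$ has a neighborhood $U$ such that $\Sigma\cap U$ is stabilizable.
- **(iii)** Every $v\in\Sigma$ is stabilizable, and has a neighborhood $U$ such that $\Sigma\cap U$ is stabilizable near the origin and near infinity.

Moreover, if $\Sigma$ is covered by sets $S_1,\dots,S_N$ and $K_i$ stabilizes $S_i$, then a feedback of the form (6), (7) stabilizes $\Sigma$.

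*Proof.* We start with the last statement. Let $\beta_i$ be the bound achieved by $K_i$, and put $\alpha(r)=\max_i\beta_i(r,0)+2r$. Then Lemma 2 applies with $S=\Sigma$ and $S_{j,i}=\Sigma\cap S_i$.

By compactness, (ii) provides such a finite cover, so (ii) implies (i). The observation after Definition 3 shows that (i) implies (iii).

Assume (iii), and fix $v\in\Sigma$ with its neighborhood $U$. Let $K_1$ and $K_2$ be the feedbacks for $\Sigma\cap U$ near the origin and near infinity. Let $\alpha$ be the maximum of their two gauges and the gauge that Lemma 3 gives for $v$. Form the annuli $\mathcal A_j$ with this $\alpha$ and $N=3$.

For all but finitely many $j$, either $K_1$ or $K_2$ is $\alpha$-effective for $\Sigma\cap U$ on $\mathcal A_j$. The remaining $\mathcal A_j$ lie in one annulus. By Lemma 3, some feedback $K_3$ is $\alpha$-effective on that annulus for a neighborhood $U'$ of $v$. Lemma 2 shows that $\Sigma\cap U\cap U'$ is stabilizable. Hence (ii) holds. ∎

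The proof uses no property of $\Sigma$ except compactness. It therefore covers any noise model and prior knowledge that lead to a compact set.

Call $v\in\mathcal V$ *robustly stabilizable* if some neighborhood of $v$, however small, is stabilizable. This property does not depend on the data.

**Corollary 1.** Let Assumption 1 hold, and define

$$\Phi^*:=\inf\{e(v)\mid v\in\mathcal V\text{ is not robustly stabilizable}\},$$

with $\inf\emptyset=\infty$. The data are informative for stabilization if $\Phi_{11}<\Phi^*$, and are not if $\Phi_{11}>\Phi^*$.

*Proof.* In the first case, every $v\in\Sigma$ is robustly stabilizable, so (ii) holds. In the second case, $\Sigma$ is a neighborhood of a system that is not robustly stabilizable. ∎

**Corollary 2.** Let Assumption 1 hold, and let every $v\in\Sigma$ have a stabilizable linearization at $(x,u)=(0,0)$. Suppose that there are a static feedback $K_\infty$, a continuously differentiable, radially unbounded function $V_\infty$ and $r>0$ such that

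$$\frac{\partial V_\infty}{\partial x}(x)f_v(x,K_\infty(x))<0\quad\text{for all }\|x\|\ge r,\ v\in\Sigma .$$

Then the data are informative for stabilization if and only if every $v\in\Sigma$ is stabilizable.

*Proof.* We check the conditions near the origin and near infinity in (iii). Take a stabilizing linear feedback and a quadratic Lyapunov function for the linearization at $v$. They remain valid on a small ball for all nearby parameters. This gives (5) on the annuli in that ball, with a linear gauge.

On each annulus in $\{\|x\|\ge r\}$, the function $V_\infty$ decreases under $K_\infty$ at a rate bounded away from zero, uniformly over $\Sigma$. This bounds $t-s$. It also gives $\|x(t)\|\le g(\|x(s)\|)$, where

$$g(z):=\max\Big\{\|y\|\ \Big|\ V_\infty(y)\le\max_{\|x\|\le z}V_\infty(x)\Big\}.$$

Since $g$ is finite and nondecreasing, some gauge exceeds it on $[r,\infty)$. ∎

We turn to computation. Let $Z$ be radially unbounded, with $x_1$ as its first $n_1$ entries. Fix $H$, and fix $\epsilon_2,\epsilon_3$ satisfying (a). For a polytope $Q\subset\mathcal V$ and an integer $k$, consider the following semidefinite feasibility problem.

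> $\mathcal P(Q,k)$: Find $\epsilon_1>0$ and $P,L$ of degree at most $k$, with $P_{11}$ constant, such that (c) holds and (d) holds at every vertex of $Q$.

**Theorem 3.** Let Assumption 1 hold, and let $Z,H,\epsilon_2,\epsilon_3$ be as above.

1. Suppose that polytopes $Q_1,\dots,Q_N$ cover $\Sigma$, and that $\mathcal P(Q_i,k)$ has a solution $(P_i,L_i)$ for each $i$. Then a feedback (6), (7) with $K_i=L_iP_i^{-1}Z$ stabilizes $\Sigma$.
2. Suppose that every $v\in\Sigma$ lies in the interior of a polytope whose problem is feasible for some degree. Then, for all large $k$, the problem $\mathcal P(Q,k)$ is feasible for every polytope $Q$ that meets $\Sigma$ and has diameter at most $1/k$.

*Proof.* The matrix in (d) is affine in $v$, and the SOS matrices form a convex cone. A solution of $\mathcal P(Q,k)$ therefore satisfies (d) on all of $Q$. By Remark 1 and Theorem 1, $K_i$ stabilizes $Q_i$. The first statement now follows from Theorem 2.

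For the second, finitely many of the given interiors cover $\Sigma$. By compactness, there is a $\delta>0$ such that every ball of radius $\delta$ centered in $\Sigma$ lies in one of these polytopes. Let $k$ exceed $1/\delta$ and the finitely many degrees involved. Then $Q$ lies in one of these polytopes, whose solution also solves $\mathcal P(Q,k)$. ∎

Under the hypothesis of the second statement, refining a grid and raising the degree thus yields a stabilizer after finitely many semidefinite programs. The number of grid cells can be exponential in the number of unknown parameters.

**Remark 2.** The proof of [1, Thm. 2] shows that its SOS constraint implies (4) for all $v\in\Sigma$, and Example 1 does not affect that part. By Theorem 1, the result becomes correct once (b) is replaced by (b′) and informativity is read as in Definition 2. It then corresponds to a cover with $N=1$, for which (6) is the static controller (3).

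**Remark 3.** Since (6) is a convex combination of the $K_i$, it respects any convex input constraint that they all respect. If all $K_i$ give global exponential stability, then $\alpha$ is linear and $\tau_j$ can be chosen independent of $j$. The weights (7) are then periodic in time.

## IV. Illustrative examples

The first example below compares the new threshold with what any static feedback can achieve. The second shows that the conditions at the origin in Theorem 2(iii) and Corollary 2 cannot be dropped.

**Example 2.** Let $n_1=0$ and $x=(\zeta_1,\zeta_2)$. Consider

$$\dot x=Ax-\|x\|^2x+Bu,\qquad A=\begin{bmatrix}0&1\\1&a\end{bmatrix},\quad B=\begin{bmatrix}b\\-1\end{bmatrix},$$

where only $a$ and $b$ are unknown. Fix $\sigma>2$, and take the single sample $x=(0,1)$, $u=1$, $\dot x=(1,\sigma-2)$. Then $\Sigma$ is the disc $(a-\sigma)^2+b^2\le\Phi_{11}$.

*The threshold.* We have $\det\begin{bmatrix}B&AB\end{bmatrix}=b(b-a)-1$. When this vanishes, the uncontrollable eigenvalue is $b$, and $z=\zeta_1+b\zeta_2$ obeys $\dot z=(b-\|x\|^2)z$. If also $b>0$, the system is therefore not stabilizable.

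In all other cases $(A,B)$ is stabilizable. Take $Z=x$, $H=\begin{bmatrix}I&\|x\|^2I\end{bmatrix}^\top$ and $\epsilon_2=\epsilon_3=1$. For constant $P$ and $L$,

$$M_v=M_0+2\|x\|^2P,\qquad M_0:=-(AP+BL)-(AP+BL)^\top .$$

There are $P>0$ and $L$ with $M_0>0$. Multiplying both by a small positive number gives $M_0>P^2$. This inequality persists on a small square around $(a,b)$, so (c) and (d) hold there. It follows that

$$\Phi^*=\inf_{b>0}\big[(b-b^{-1}-\sigma)^2+b^2\big]\ge\sigma^2/2,$$

and the test of Theorem 3 succeeds for every $\Phi_{11}<\Phi^*$.

*Static feedback fails for every $\Phi_{11}>2$.* Suppose that a continuous static $K$ makes the origin globally asymptotically stable for each system in $\Sigma$. We use the classical fact that a continuous planar vector field with a globally asymptotically stable origin has degree $1$ on every circle around the origin [18, Ch. 11].

For small $\mu>0$, put

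$$b_\pm=\mu\pm1,\qquad a_\pm=\mu+(\pm\sigma-1)/b_\pm .$$

As $\mu\to0$, we have $(a_\pm,b_\pm)\to(\sigma\mp1,\pm1)$. We can thus fix $\mu$ such that both systems lie in $\Sigma$ and $a_+<a_-$.

Let $(f_1^\pm,f_2^\pm)$ be the two closed-loop vector fields. On the circle $\|x\|^2=\mu$, the map $(f_1^\pm+b_\pm f_2^\pm,\,f_2^\pm)$ also has degree $1$. Its first component equals $\pm(\zeta_1+\sigma\zeta_2)$ there. This vanishes only at two points $\xi$ and $-\xi$, where $\xi=\gamma(-\sigma,1)$ and $\gamma>0$.

A straight-line homotopy lets us replace $f_2^\pm$ by any continuous function with the same signs at these two points. If the two signs agreed, the degree would be $0$. So they differ, and we may replace $f_2^\pm$ by $s_\pm(-\sigma\zeta_1+\zeta_2)$, where $s_\pm$ is the sign of $f_2^\pm(\xi)$. The resulting linear map has determinant $\pm s_\pm(1+\sigma^2)$, which must be positive. Hence $f_2^+(\xi)>0>f_2^-(\xi)$. However,

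$$f_2^+(\xi)-f_2^-(\xi)=\gamma(a_+-a_-)<0,$$

which is a contradiction.

The noise threshold of Theorem 3 is therefore at least $\sigma^2/4$ times that of any continuous static feedback, and $\sigma$ can be arbitrarily large.

**Example 3.** Consider $\dot x=ax-x^3+bu$ with unknown $a$ and $b$. The samples $(x,u,\dot x)=(1,0,-1)$ and $(0,1,1)$, with $\Phi_{11}=1$, give

$$\Sigma=\{(a,b)\mid a^2+(b-1)^2\le1\}.$$

Each compatible system is stabilizable: use $u=-ax/b$ if $b>0$, and $u=0$ if $a=b=0$. The condition at infinity holds with $K_\infty=0$ and $V_\infty=x^2$.

Nevertheless, the data are not informative. Let $K$ be any feedback, with the bound $\kappa$. For $0<a<1$, the system $(a,a^2)$ belongs to $\Sigma$. At $x=\sqrt a/2$ its closed loop satisfies

$$\dot x\ge\tfrac38a^{3/2}-a^2\kappa(1)$$

at all times, and this is positive for small $a$. Solutions starting above this point cannot converge to the origin.

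## V. Conclusion

We have corrected the stabilization conditions of [1] and replaced its data-driven condition by a necessary and sufficient one. The characterization holds for bounded sets of compatible systems and continuous, memoryless, time-varying feedback. It identifies the exact noise threshold and reduces the design to independent problems on small parameter sets. Example 2 shows that time variation cannot be avoided in general.

Several questions remain. The SOS test is complete only relative to certificates of the stated form, and the transients allowed by (10) can be large when $N$ is large. We also do not know whether the condition near infinity in Theorem 2(iii) can be omitted.
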